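# Lower Bounds for Branch-and-Cut on Separable MINLP Models in Gas Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gas network extensions are planned with mixed-integer nonlinear programs (MINLP), and general solvers often fail on them unless problem-specific pruning conditions are added. We prove that, in the worst case, better branching and cutting cannot replace such conditions. We consider branch-and-cut trees that may branch on arbitrary hyperplanes and splits and may use every cut valid for a small subnetwork. The model may contain arbitrary auxiliary variables, provided each is tied to the state of one node or one arc. For certain networks of $N$ identical switchable pipes with one entry and one exit, every such proof of infeasibility has more than $2^{N^{1/10}}$ leaves, although the range of squared pressures is too small by a factor $N^{1/20}$. A bound of $2^{N^{1/7}}$ holds for certain purely continuous active transmission problems that satisfy Humpola's pruning condition at an explicit reference solution. It also holds for his infeasibility detection MILP on certain passive networks. After adding products of a flow with a function of a pressure, the first two families have proofs of linear size. The bounds need no complexity assumption. The hard networks are artificial and non-planar.

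**Keywords:** Network Design; Mixed-Integer Nonlinear Programming; Infeasibility Detection; Proof Complexity.

## 1 Introduction

Before a pipeline is built, its planner wants to know that no cheaper network can transport the required gas. This is a statement of infeasibility about a non-convex MINLP. General solvers prove such statements by branching and by adding linear inequalities.

Several authors strengthen this process with arguments from the physics of the network. Humpola [10], see also Humpola and Serrano [12], compares a hypothetical feasible solution with a reference solution. He obtains a sufficient condition for infeasibility, which he expresses as a mixed-integer linear program (MILP). With it, SCIP solves 39 instead of 26 of his 52 instances. Humpola et al. [11] and Börner et al. [1] derive valid inequalities for the design variables. On one instance in [1] they reduce a tree of two million nodes to its root. Other work changes the description of the single pipe: Geißler et al. [7] use piecewise linear models, and Borraz-Sánchez et al. [2] use flow direction variables and convex relaxations.

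These experiments leave open whether the physical arguments are necessary, or whether a general solver with ideal branching and cutting decisions could do as well. NP-hardness results, such as those of Groß et al. [9], do not answer this, because the question concerns instances for which a short proof exists.

Lower bounds for branching on general disjunctions of integer variables are given by Dadush and Tiwari [4] and Dey et al. [5], and for lot-sizing by Dey and Shah [6]. Gläser and Pfetsch [8] obtain bounds of the form $2^{N^{\Omega(1)}}$ for compact integer programs that encode clique-coloring or random formulas. Following Pudlák [14], they convert a tree into a monotone real circuit. Cavalar et al. [3] improve a theorem of Razborov [15] and show that bipartite matching needs monotone Boolean circuits of size $2^{n^{1/3-o(1)}}$.

We connect this work to gas networks. Our main observation is that a solver which rules out a rise of pressure in a passive network must implicitly distinguish perfect matchings from unbalanced cuts. For the trees and separable models defined in Section 2.2, this gives lower bounds $2^{N^{\Omega(1)}}$ for each of the three problems in [10]:

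- the topology optimization problem, with identical pipes, one entry and one exit (Theorem 1);
- the continuous active transmission problem, on instances that satisfy the pruning condition (Theorem 2);
- the infeasibility detection MILP, on passive networks (Theorem 3).

The pruning condition can therefore be far stronger than spatial branch-and-cut, and this advantage can be lost when the condition is handed to a general MILP solver. Theorem 4 shows that one redundant equation per node, in variables that multiply flow by a function of pressure, reduces the first two bounds to linear size. To our knowledge, these are the first superpolynomial lower bounds for potential-based flows that allow arbitrary hyperplane branching together with cuts.

The binary search in Lemma 4 is due to [8]. Lemma 5 carries the proof of [3] over to real-valued gates, as Pudlák [14] and Jukna [13] did for other functions. Our contributions are the three reductions and the extension of the method to nonlinear constraints and their reformulations.

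Section 2 fixes the models and the class of algorithms. Section 3 proves the lower bounds, and Section 4 explains them in physical terms. Section 5 gives the short proofs in the extended model, and Section 6 lists open questions.

## 2 Topology Optimization and Branch-and-Cut

### 2.1 The MINLP Model and Its Pruning Condition

A gas network is a directed graph $(V,A)$ with a nomination $d\in\mathbb R^V$. Node $v$ has a pressure $p_v$ and a potential $\pi_v$. Arc $a$ has a flow $q_a$, a control $y_a$ and a switch $x_a$. For horizontal pipes, the **topology optimization problem** of [10] minimizes $\sum_a c_ax_a$ subject to

$$
\begin{aligned}
x_a=1\ &\Rightarrow\ \alpha_aq_a|q_a|-\beta_ay_a=\pi_v-\pi_w &&\forall a=(v,w)\in A, &&\text{(2.1a)}\\
x_a=1\ &\Rightarrow\ C_a(q_a,p_v,p_w)^T\le b_a &&\forall a=(v,w)\in A, &&\text{(2.1b)}\\
x_a=0\ &\Rightarrow\ q_a=0,\qquad x_a\in\{0,1\} &&\forall a\in A, &&\text{(2.1c)}\\
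&\textstyle\sum_{a\in\delta^+(v)}q_a-\sum_{a\in\delta^-(v)}q_a=d_v &&\forall v\in V, &&\text{(2.1d)}\\
&p_v|p_v|=\pi_v &&\forall v\in V, &&\text{(2.1e)}\\
&\underline\pi\le\pi\le\bar\pi,\quad \underline q\le q\le\bar q,\quad \underline y\le y\le\bar y. && &&\text{(2.1f)}
\end{aligned}
$$

Constraint (2.1b) is the operating range of an active element. A pipe has $\alpha_a>0$, $\beta_a=0$ and no operating range. A valve has $\alpha_a=\beta_a=0$. Fixing every $x_a$ to 1 gives the **active transmission problem**.

A *reference solution* $(\tilde q,\tilde\pi,\tilde p,\tilde y)$ of the latter satisfies (2.1a), (2.1d) and (2.1e). It defines the **infeasibility detection MILP** [10, (3.8)]. This MILP maximizes $z\ge0$. Its other variables include a flow $q$ that satisfies (2.1d) and the flow bounds, and node values $\rho_v$, which are called $x_v$ in [10]. With $\Delta=q-\tilde q$, its constraints imply the following.

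- **(H1)** If $\tilde\pi_v<\underline\pi_v$, then $\rho_v\ge z$. If $\tilde\pi_v=\bar\pi_v$, then $\rho_v\le0$.
- **(H2)** Let $a=(v,w)$. If $\beta_a\tilde y_a$ has its largest allowed value, then $\Delta_a\ge0\Rightarrow\rho_v\ge\rho_w$. If it has its smallest allowed value, then $\Delta_a\le0\Rightarrow\rho_v\le\rho_w$.
- **(H3)** Both implications in (H2) hold if the operating range is an equation $p_w=cp_v+c'$ with $c>0$ that the reference solution satisfies.

The *pruning condition* is that this MILP is infeasible or has optimal value zero. It implies that the active transmission problem is infeasible [10, Theorem 1].

### 2.2 A Model of Branch-and-Cut

A *block system* consists of a vector $\xi$ of variables, some of them integer, a convex set $\mathcal K$, and finitely many *blocks*. A block is an arbitrary constraint on a specified subset of the variables. It may include their integrality.

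**Definition 1.** A *refutation of width $k$* is a rooted binary tree. The two children of an inner node are labeled by one of the disjunctions

$$c^T\xi\le\delta\ \vee\ c^T\xi>\delta,\qquad\qquad c^T\xi\le\delta\ \vee\ c^T\xi\ge\delta+1.$$

In the first, $c$ and $\delta$ are arbitrary. In the second, they are integral and $c$ is supported on integer variables. The *cell* of a node is the set of real points that satisfy all labels on its path from the root. For each leaf there must be at most $k$ blocks such that no point of $\mathcal K$ in the cell satisfies all of them. The *size* is the number of leaves.

This definition includes cutting planes. Suppose that $c^T\xi\le\delta$ follows from the current cell, $\mathcal K$ and $k$ blocks. We branch on it and close the second child at once, at the cost of one leaf. This accounts for big-$M$ rows, tangents, secants, bound tightening by LP, and all facets of the convex hull of $k$ blocks. A split cut, such as a Gomory mixed-integer cut, costs two leaves. A run with $R$ nodes and $R'$ such inequalities thus gives a refutation of size at most $R+2R'$. The effort of finding them is not counted.

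**Definition 2.** The *basic model* of (2.1) is the following block system.

- The block of a node contains (2.1e) and its potential bounds.
- The block of an arc contains (2.1a)–(2.1c) and the bounds on its variables.
- The set $\mathcal K$ is the convex hull of all points that satisfy (2.1c), (2.1d) and the flow bounds.

The *state* of node $v$ is $(p_v,\pi_v)$, and the state of arc $a=(v,w)$ is $(x_a,q_a,y_a,\pi_v-\pi_w)$. A *separable model* adds to each block any number of new real or integer variables, with arbitrary constraints between them and the state. Every state allowed by the block, together with the blocks of the end nodes in the case of an arc, must extend to the new variables.

Examples of such variables are flow directions, the terms $|q_a|^3$ and $x_a(\pi_v-\pi_w)$, and the variables of piecewise linear relaxations of any accuracy. Weakening a block cannot shorten a refutation, so our bounds also hold if the nonlinear equations are then dropped. Through $\mathcal K$, all valid inequalities of the fixed-charge flow problem are available at no cost.

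The definitions do not cover symmetry or dual reductions, or conflict constraints learned from subtrees. They also exclude the product variables of Section 5.

## 3 Lower Bounds for the Topology Optimization Problem and Its Subproblems

### 3.1 Definition of Decoy Families

Let $n=2m+1$ be large. Let $K_{n,n}$ have sides $L,R$ and edge set $E$, and let $X$ be the set of its perfect matchings. Let $Y$ be the set of colorings $\chi:L\cup R\to\{0,1\}$ with exactly $m$ ones in $L$ and $m+1$ ones in $R$. An edge $uv\in M$ with $\chi(u)\ne\chi(v)$ is a *defect* of $(M,\chi)$. By counting, every pair in $X\times Y$ has a defect. We write $[\,\cdot\,]$ for the truth value of a statement, and logarithms have base 2.

**Definition 3.** A *decoy family of order $n$* for a block system consists of points $\xi(M,\chi)$, for $M\in X$ and $\chi\in Y$, with two properties.

- **(D1)** The points have the form $\xi(M,\chi)=\xi'(M)+\xi''(\chi)$. They lie in $\mathcal K$ and are integral in the integer variables.
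- **(D2)** Each block has an associated edge $uv\in E$ such that its variables depend only on $[uv\in M]$, $\chi(u)$ and $\chi(v)$. The block is satisfied unless $uv$ is a defect.

All three lower bounds rest on the next lemma, whose proof is deferred to Section 3.5.

**Lemma 1.** *Let $n$ be sufficiently large and $\kappa=n^{1/3}/\log^2n$. If a block system has a decoy family of order $n$, then every refutation of width at most $\kappa$ has size greater than $2^\kappa$.*

We will repeatedly have to assign values to variables at a defect. Suppose that a quantity $f(i,\chi)$, where $i=[uv\in M]$, depends on $\chi$ only through $\chi(u),\chi(v)$ and is prescribed unless $uv$ is a defect. Suppose also that it does not distinguish the two monochromatic colorings of $uv$. Let $\chi^\circ$ be one of these. The *additive completion* of $f$ is

$$f(0,\chi)+[uv\in M]\,\bigl(f(1,\chi^\circ)-f(0,\chi^\circ)\bigr).\tag{3.1}$$

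It agrees with all prescribed values, has the additive form in (D1), and is integral if $f$ is.

**Lemma 2.** *Consider a decoy family for the basic model in which no node state depends on $M$. Suppose that each arc state either does not depend on $M$ or does not distinguish the two monochromatic colorings of its associated edge. Then every separable model has a decoy family of the same order.*

*Proof:* Fix one extension to the new variables for each allowed state. A state that does not depend on $M$ is always allowed, since we may choose $M$ without the associated edge. Its extension depends on $\chi$ alone. For every other arc, apply (3.1) to the extension. The set $\mathcal K$ does not restrict the new variables, so (D1) and (D2) hold. ∎

### 3.2 Networks of Switchable Pipes

**Theorem 1.** *For infinitely many $N$ there is an instance of (2.1) with the following properties.*

1. *The network is acyclic, has one entry and one exit, and consists of $N$ switchable pipes with $\alpha_a=1$. All nodes have the bounds $1\le\pi_v\le1+U$. All data are integers of absolute value at most $N$.*
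2. *The instance is infeasible, and remains so if $U$ is multiplied by $N^{1/20}$.*
3. *In every separable model, every refutation of width at most $N^{1/10}$ has size greater than $2^{N^{1/10}}$.*

*Proof:* Put $g=\lceil n^{1/12}\rceil$, $B=gm$ and $U=5g^2m^2$. We use two kinds of components. Each has input nodes $I_1,I_0$ and output nodes $O_1,O_0$.

- A *throttle* consists of the pipes $(I_1,O_1)$, $(I_0,O_0)$ and $(I_1,O_0)$.
- A *board of type $j$*, for $0\le j<B$, contains a copy of $K_{n,n}$ directed from $L$ to $R$. It has a pipe from each input to each node of $L$, and from each node of $R$ to each output. It also has $j$ bypasses from $I_1$ to $O_1$ and $B-1-j$ bypasses from $I_0$ to $O_0$. A bypass is a path of three pipes.

Arrange $g^2$ throttles in a chain. Between any two consecutive throttles insert boards of types $0,\dots,B-1$, in this order. Identify the output $O_i$ of each component with the input $I_i$ of the next.

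The entry $s$ is the first $I_1$ and the exit $t$ is the last $O_0$. Add a path of $g^2-1$ pipes from $s$ to the first $I_0$, and another such path from the last $O_1$ to $t$. Set $d_s=-d_t=B+2m$, and let all flow bounds be $[0,d_s]$. Then $N=\Theta(g^3n^3)=\Theta(n^{13/4})$, and property 1 holds.

*Infeasibility.* Every pipe $a=(v,w)$, open or closed, satisfies $q_a(\pi_v-\pi_w)=|q_a|^3$. The throttles are $g^2$ disjoint $s$-$t$-cuts of three pipes each. Flow conservation and convexity give

$$d_s(\pi_s-\pi_t)=\sum_{a\in A}|q_a|^3\ge 3g^2(d_s/3)^3.\tag{3.2}$$

Hence $\pi_s-\pi_t\ge g^2d_s^2/9\ge(g^2/45)\,U$. Since $N^{1/20}=o(g^2)$, property 2 follows.

*Decoy flows.* Fix $(M,\chi)$ and use this pair in every board. The three pipes of each throttle carry $m$, $m$ and $B$, in the order listed. The two added paths carry $m$. In a board, one unit flows

- on each bypass and on each edge of $M$,
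- from $I_{\chi(u)}$ to each $u\in L$, and from each $v\in R$ to $O_{\chi(v)}$.

These pipes are open, and all others are closed.

A board of type $j$ takes $(m+j,\ m+B-j)$ at $(I_1,I_0)$ and delivers $(m+j+1,\ m+B-j-1)$ at $(O_1,O_0)$. A throttle takes $(m+B,m)$ and delivers $(m,m+B)$. So flow is conserved everywhere, and the point lies in $\mathcal K$.

*Decoy potentials.* Put $D=B^2-m^2=(g^2-1)m^2$. In every component let $\pi_{I_1}-\pi_{I_0}=D$. Set $\pi_{O_i}=\pi_{I_i}-m^2$ in a throttle and $\pi_{O_i}=\pi_{I_i}-3$ in a board. Inside a board set

$$\pi_u=\pi_{I_{\chi(u)}}-1\quad(u\in L),\qquad \pi_v=\pi_{I_{\chi(v)}}-2\quad(v\in R).$$

Interpolate linearly along the bypasses and the two added paths. Normalize by $\pi_t=1$, and put $p=\sqrt\pi$ and $y=0$. All potentials lie between $\pi_t$ and $\pi_s$. Since $g\le m$,

$$\pi_s-\pi_t=D+g^2m^2+3B(g^2-1)\le U.$$

The pipe $(I_1,O_0)$ of a throttle has potential difference $D+m^2=B^2$. Each added path has total difference $D$, hence $m^2$ per pipe. Thus every open pipe satisfies (2.1a), except for the copies of defects.

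On a copy of $uv\in E$ we have $x_a=q_a=[uv\in M]$, and the potential difference is 1 for both monochromatic colorings. No other variable depends on $M$. Every other block depends on the color of at most one vertex. So we have a decoy family to which Lemma 2 applies. Since $N^{1/10}=\Theta(n^{13/40})=o(\kappa)$, Lemma 1 gives property 3. ∎

*Remark 1.* Give all pipes cost zero, and add a candidate pipe $(s,t)$ with cost 1 and $\alpha=d_s^{-2}$. The optimal value is then 1. The decoys remain valid with the new pipe closed. So the bound of Theorem 1 applies to the proof of any positive dual bound.

*Remark 2.* For the throttle cuts, the inequality of [1, Theorem 5] reads $g^{-3}\sum_a x_a\ge d_s/\sqrt U$, where the sum runs over the $3g^2$ throttle pipes. Every $x\le1$ violates it. Hence this inequality, from a class that can be separated in polynomial time, has no branch-and-cut derivation within the width and size in Theorem 1.

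*Remark 3.* The construction also works for the law $\alpha_a\operatorname{sign}(q_a)|q_a|^\nu$ with $1\le\nu\le2$, which covers DC power and water networks. Give the throttle pipes the coefficient $m^{2-\nu}$. Replace each added path by one pipe with coefficient $(g^\nu-1)m^{2-\nu}$, and take $D=(g^\nu-1)m^2$. The proof of property 3 is unchanged. The analogue of (3.2) gives $\pi_s-\pi_t\ge(g/3)^\nu U/5$.

### 3.3 The Active Transmission Problem

The next result shows that the difficulty remains when there are no discrete decisions.

**Theorem 2.** *For infinitely many $N$ there is an active transmission problem with $N$ arcs and the following properties.*

1. *Its data are rational, with numerators and denominators polynomial in $N$. It uses compressors, linear operating ranges and arcs whose flow is fixed to zero.*
2. *The pruning condition holds at an explicit integral reference solution.*
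3. *In every separable model, every refutation of width at most $N^{1/7}$ has size greater than $2^{N^{1/7}}$.*

Let $H$ arise from $K_{n,n}$ by adding two adjacent hubs $h_0,h_1$, each joined to all of $L\cup R$. Direct $E$ from $L$ to $R$ and the other edges arbitrarily. Extend each coloring by $\chi(h_i)=i$. We first construct a circulation that runs from color 1 to color 0 on every bichromatic edge except the defects.

**Lemma 3.** *There are integral circulations $\Delta(M,\chi)=W\mathbf 1_M+\Delta'(\chi)$ in $H$, where $W$ depends only on $n$, with the following properties.*

1. *The vector $\Delta'$ sends one unit from color 1 to color 0 on each bichromatic edge. It vanishes on the monochromatic edges of $E$.*
2. *On an edge between a hub and $v\in L\cup R$, the value of $\Delta$ depends only on $\chi(v)$.*
3. *All values of $\Delta$ are at most $2n^2$ in absolute value.*

*Proof:* Let $W=m^2+(m+1)^2+2n+1\le n^2$. This is the number of bichromatic edges of $H$ for every $\chi\in Y$. Property 1 defines $\Delta'$ except on the edges between $v\in L\cup R$ and $h_{\chi(v)}$. Choose these values so that $\Delta$ is conserved at $v$. Exactly one edge of $M$ meets $v$, and the number of bichromatic edges at $v$ is determined by its side and color. This gives properties 2 and 3.

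The net outflow of color class 1 is

$$W+W\sum_{uv\in M}(\chi(u)-\chi(v))=W-W=0.$$

Hence $\Delta$ is conserved at $h_1$, and then also at $h_0$. ∎

*Proof of Theorem 2:* Put $Q=100$, $\sigma=1/(2000n^2)$ and $P=8/\sigma$. Let $r$ be the least integer with $\sigma^2(9/8)^r\ge7$, so that $r=O(\log n)$. All pressures are bounded by $[1,P]$. In addition we require $p_{h_1}\ge18$ and $p_{h_0}\le15$.

*Gauges.* To each $v\in V(H)$ attach a directed path with nodes $v^\circ=v_0,v_0',v_1,v_1',\dots,v_r,v$. Its arcs have $\alpha=0$, $\beta=1$ and flow fixed to zero. On $(v_i,v_i')$ fix $y=64$. The other arcs have $y\in[-P^2,P^2]$ and the operating ranges

$$7p_{v_{i+1}}=9p_{v_i'}-48,\qquad p_v=15+\sigma(p_{v_r}-15).$$

The path enforces

$$p_v=15+\sigma\bigl(T^r(p_{v^\circ})-15\bigr),\qquad T(p)=\tfrac17\bigl(9\sqrt{p^2+64}-48\bigr),\tag{3.3}$$

where $T^r$ is the $r$-fold iterate. The map $T$ is strictly increasing for $p>0$ and fixes 6 and 15. Its slope on $[15,\infty)$ is at least $135/119>9/8$.

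*Links.* Replace each edge $(u,v)$ of $H$ by three compressors $(u,b)$, $(b,c)$, $(c,v)$, where $b,c$ are new nodes. They have $\alpha=\beta=1$ and flow bounds $[0,2Q]$. Their controls lie in $[0,Q^2]$, $[0,2Q^2]$ and $[Q^2,2Q^2]$, respectively. Join $b$ to $v^\circ$ and $c$ to $u^\circ$ by open valves with flow fixed to zero.

The three compressors carry a common flow $q$. The two control bounds at $Q^2$ are equivalent to

$$\pi_{u^\circ}-\pi_v\ \le\ q^2-Q^2\ \le\ \pi_u-\pi_{v^\circ}.\tag{3.4}$$

Choose the nomination so that the flow $Q$ on all links satisfies (2.1d). Then $N=\Theta(n^2)$, and property 1 holds.

*The pruning condition.* In the reference solution all compressors of the links have flow $Q$ and control $Q^2$. The pressure is 17 at the nodes $v_i'$ and 15 elsewhere. The remaining controls follow from (2.1a), and are zero on the valves.

The infeasibility detection MILP is feasible with $q=\tilde q$ and all other variables zero. Consider any of its solutions. On gauges and valves we have $\Delta=0$, so (H2) and (H3) make $\rho$ constant along them. For a link $(u,v)$ this gives $\rho_b=\rho_v$ and $\rho_c=\rho_u$. Applying (H2) to its first and third compressor yields

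$$\rho_u<\rho_v\Rightarrow\Delta_{uv}<0,\qquad \rho_u>\rho_v\Rightarrow\Delta_{uv}>0.\tag{3.5}$$

Suppose that $z>0$. By (H1), the set $\{v\in V(H):\rho_v>0\}$ contains $h_1$ but not $h_0$. By (3.5), the circulation $\Delta$ points strictly outward on every edge of its boundary, which is impossible. So the optimal value is zero, and property 2 holds.

*Decoy pressures.* For color 0 set $p_{v^\circ}=6$. Then $p_v=15-9\sigma$, and

$$\Lambda:=\pi_v-\pi_{v^\circ}=(15-9\sigma)^2-36\in[160,189].$$

For color 1 set $p_{v^\circ}=15+\eta$. By (3.3), the difference $\pi_v-\pi_{v^\circ}$ is 0 at $\eta=0$ and at least $22^2-16^2>\Lambda$ at $\eta=\sigma$. Choose $\eta\in(0,\sigma)$ so that it equals $\Lambda$. Then $18<p_v<22$ for color 1, and all gauge pressures lie in $[6,\,23+7/\sigma]$. The valves determine the pressures at $b$ and $c$. All pressure bounds hold, including those at the hubs, and so do the control bounds on the gauges.

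Put $\lambda=(15+\eta)^2-(15-9\sigma)^2$, so that $0<\lambda\le301\sigma$. Condition (3.4) now requires

$$q^2-Q^2\in\begin{cases}[-\Lambda,\Lambda]&\text{if }\chi(u)=\chi(v),\\ [\lambda,\,2\Lambda+\lambda]&\text{if }\chi(u)>\chi(v),\\ [-2\Lambda-\lambda,\,-\lambda]&\text{if }\chi(u)<\chi(v).\end{cases}$$

*Decoy flows.* Let $q=Q+2\sigma\Delta(M,\chi)$ on the links, with $\Delta$ from Lemma 3. This flow satisfies (2.1d) and its bounds. We have $|q-Q|\le1/500$, and so $|q^2-Q^2|<1$. On a bichromatic edge outside $M$, the number $q^2-Q^2$ has the required sign and absolute value at least $398\sigma>\lambda$. Hence (3.4) holds except at defects.

Define the controls by (2.1a) away from defects. Potential differences within a link are less than $22^2$ in absolute value, so the control bounds $0$ and $2Q^2$ hold too.

For both monochromatic colorings of $uv\in E$, the three compressors have flow $Q+2\sigma W[uv\in M]$ and potential differences $\Lambda,0,-\Lambda$. We may therefore complete their controls by (3.1). All other variables are independent of $M$, and all other blocks depend on the color of at most one vertex. So we have a decoy family to which Lemma 2 applies. Since $N^{1/7}=o(\kappa)$, Lemma 1 gives property 3. ∎

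The theorem asserts that a suitable reference solution exists. We do not claim that a local solver finds it.

### 3.4 The Infeasibility Detection MILP

In Theorem 2 we checked the pruning condition by a cut argument. In [10] it is checked by an MILP solver, using the binary formulation in [10, Remark 1]. There, $\Delta$ is a circulation which is unbounded on arcs whose flow bounds are slack. Binary variables distinguish the cases $\Delta_a\ge1$, $\Delta_a=0$ and $\Delta_a\le-1$.

We regard this formulation as a block system. The set $\mathcal K$ expresses conservation of $\Delta$. The other constraints form one block for each arc and one for each node. Proving that the optimal value is zero includes refuting $z\ge1$, and we add this inequality to $\mathcal K$.

**Theorem 3.** *For infinitely many $N$ there are a network of $N$ identical, permanently open pipes and a reference solution for which the infeasibility detection MILP has optimal value zero, but every refutation of $z\ge1$ of width at most $N^{1/7}$ has size greater than $2^{N^{1/7}}$.*

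*Proof:* Take $H$ with $\alpha_a=1$, $d=0$ and flow bounds $[-1,1]$. The potential bounds are $[2,3]$ at $h_1$, $[0,1]$ at $h_0$, and $[0,3]$ elsewhere. Let $\tilde q=0$ and $\tilde\pi=1$. By (H2), every pipe satisfies (3.5). The cut argument following (3.5) shows that the optimal value is zero.

Set the variables called $s_v$, $s_a$ and $x_a$ in [10, (3.8)] to zero. Since no flow bound is violated, the conclusions of all implications for $s$ then hold. What remains is the following:

- the conservation of $\Delta$;
- the definitions of the binary variables, and both implications of (H2) on each arc;
- the node equations, whose slack variables can be chosen whenever $\rho_{h_1}\ge z$ and $\rho_{h_0}\le0$.

Take $z=1$, $\rho=\chi$ and $\Delta$ from Lemma 3. Away from defects, let the binary variables record the sign of $\Delta$. On $E$, complete them by (3.1). A monochromatic edge satisfies the implications for every $\Delta_a$. A bichromatic edge outside $M$ satisfies them by Lemma 3. So this is a decoy family, and Lemma 1 applies with $N=\Theta(n^2)$. ∎

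### 3.5 Bounding the Size of a Refutation

It remains to prove Lemma 1. A *monotone real circuit* on a finite set $\Omega$ of real vectors is a sequence of functions $\Omega\to\mathbb R$. It starts with the coordinates, called inputs. Each further function $g$, called a gate, has two predecessors $g',g''$ such that

$$g'(\omega)\le g'(\omega'),\quad g''(\omega)\le g''(\omega')\quad\Longrightarrow\quad g(\omega)\le g(\omega').\tag{3.6}$$

Equivalently, $g=\Phi(g',g'')$ for a nondecreasing $\Phi:\mathbb R^2\to\mathbb R$. To see this, let $\Phi(a,b)$ be the largest $g(\omega)$ with $g'(\omega)\le a$ and $g''(\omega)\le b$, or $\min g$ if there is none. The last gate is the output, and it is nondecreasing in every input.

We identify a graph $G\subseteq E$ with its incidence vector. Let $G_\chi\subseteq E$ be the set of monochromatic edges of $\chi$. A circuit on these graphs is *separating* if its output is 1 on each $M\in X$ and 0 on each $G_\chi$ with $\chi\in Y$.

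*Proof of Lemma 1:* By Lemma 4 below, a refutation of width at most $\kappa$ and size at most $2^\kappa$ yields a separating circuit with $2^{O(n^{1/3}/\log n)}$ gates. For large $n$ this contradicts Lemma 5. ∎

**Lemma 4.** *Let a block system have a decoy family of order $n\ge7$ and a refutation of width $k$ and size $S$. Then there is a separating circuit with at most $8^k(S+1)S^{3\log n}$ gates.*

*Proof:* By (D1), an affine function takes on the decoys values of the form $a(M)+b(\chi)$. There are finitely many decoys. So we can replace each label $c^T\xi>\delta$ by $c^T\xi\ge\delta+\theta$, with $\theta>0$ so small that no decoy is lost. Cells only shrink, so the condition at the leaves still holds.

On the decoys, each disjunction now reads

$$a(M)+b(\chi)\le0\quad\vee\quad -a(M)+\bigl(\theta-b(\chi)\bigr)\le0,\tag{3.7}$$

and every pair $(M,\chi)$ satisfies one side. For a split we have $\theta=1$. The form (3.7) is symmetric in the two sides, so we may assume that the left subtree has no more leaves than the right one.

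Consider a tree node whose path has the labels $a_i(M)+b_i(\chi)\le0$. We construct a circuit with output $F(G,t)\in\{0,1\}$, where $t$ has one coordinate for each label, such that:

- **(P)** $F(G,t)=1$ if some $M\in X$ has $M\subseteq G$ and $a_i(M)\le t_i$ for all $i$;
- **(N)** $F(G,t)=0$ if some $\chi\in Y$ has $G\subseteq G_\chi$ and $t_i+b_i(\chi)\le0$ for all $i$.

Each $t_i$ ranges over a finite set specified below. At the root there are no labels, and $F$ is separating.

*Leaves.* Take the at most $k$ edges associated with the blocks that close the leaf. Partition $X$ into at most $2^k$ classes according to which of these edges are matched. Partition $Y$ into at most $4^k$ classes according to the colors of their ends. For nonempty classes $X',Y'$ we define $F_{X',Y'}$ so that (P) holds for $M\in X'$ and (N) holds for $\chi\in Y'$.

If one of the edges, say $e$, is a defect on $X'\times Y'$, take $F_{X',Y'}=[e\in G]$.

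Otherwise the variables of the $k$ blocks are constant on these decoys and satisfy the blocks. The convex hull of these decoys then lies in $\mathcal K$ and satisfies the blocks as well. Hence it misses the cell. So the convex hull of the vectors $(a_i(M)+b_i(\chi))_i$ misses the nonpositive orthant. By separation there is $\mu\ge0$ with

$$\sum_i\mu_i\bigl(a_i(M)+b_i(\chi)\bigr)>0\qquad\text{for all }(M,\chi)\in X'\times Y'.$$

In this case take

$$F_{X',Y'}=\Bigl[\ \sum_i\mu_it_i\ge\min_{M\in X'}\sum_i\mu_ia_i(M)\Bigr].$$

The function $F=\max_{X'}\min_{Y'}F_{X',Y'}$ satisfies (P) and (N). The depth of the tree is less than $S$, so it needs at most $s_0=8^k(S+1)$ gates.

*Inner nodes.* Let the node branch on (3.7), and let $F_L,F_R$ belong to its children. Let $\gamma_1>\dots>\gamma_J$ be the values of $a$ on $X$, so that $J\le n!<2^{n^2}$. Choose $\gamma_0>\gamma_1$ with $\gamma_0+b(\chi)\ge\theta$ for all $\chi$. The new coordinate of $t$ ranges over the $\gamma_j$ for the left child and over the $-\gamma_j$ for the right child.

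Let $c=c(G,t)$ be the number of $j\ge1$ with $F_L(G,t,\gamma_j)=1$. By monotonicity these are exactly $j=1,\dots,c$. Set

$$F(G,t)=F_R(G,t,-\gamma_c).$$

Let $M$ be as in (P). Then $F_L(G,t,a(M))=1$, so $-a(M)\le-\gamma_c$. Property (P) for $F_R$ gives $F=1$.

Let $\chi$ be as in (N). If $c\ge1$, then (N) for $F_L$ forces $\gamma_c+b(\chi)>0$. Since $\gamma_c$ is a value of $a$, (3.7) gives $\gamma_c+b(\chi)\ge\theta$. The same holds for $c=0$ by the choice of $\gamma_0$. Property (N) for $F_R$ gives $F=0$.

*Computing $c$.* We use binary search as in [8]. Write $\omega=(G,t)$ and $c_i=\lfloor c/2^i\rfloor$, so that $c_{n^2}=0$. Suppose that $c_i$ has been computed, and put $j=(2c_i+1)2^{i-1}$. Then $c_{i-1}=2c_i+F_L(\omega,\gamma_j)$ if $j\le J$, and $c_{i-1}=2c_i$ otherwise.

For each function $g$ in the circuit of $F_L$ define

$$\hat g(\omega)=\Gamma c_i(\omega)+g\bigl(\omega,\gamma_{\min(j,J)}\bigr),$$

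where $\Gamma$ exceeds $\max g-\min g$ for all these $g$. If $g$ is an input, then $\hat g$ is a nondecreasing function of $c_i$ and at most one coordinate of $\omega$.

If $g$ is a gate, then $\hat g$ satisfies (3.6) with predecessors $\hat g',\hat g''$. Indeed, the premise of (3.6) implies $c_i(\omega)\le c_i(\omega')$. If this inequality is strict, the choice of $\Gamma$ gives the conclusion. If it is an equality, the same $\gamma$ is used at both points, and (3.6) for $g$ applies.

Finally, $c_{i-1}$ is a nondecreasing function of $\hat F_L$, and $-\gamma_c$ is a nondecreasing function of $c=c_0$. If $F_L$ has $s_L$ gates, one round takes at most $3s_L+1$ gates. So $F$ needs at most $s_R+5n^2s_L$ gates, where $s_R$ counts the gates of $F_R$.

Put $\zeta=\log(5n^2+1)\le3\log n$. For $S_L\le S_R$, convexity gives

$$(S_L+S_R)^\zeta-S_R^\zeta\ge(2^\zeta-1)S_L^\zeta=5n^2S_L^\zeta.$$

By induction, a subtree with $S'$ leaves needs at most $s_0(S')^\zeta$ gates. ∎

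For the last lemma, let $\chi$ be uniform among all colorings of $L\cup R$ with an odd number of ones. An *$\varepsilon$-sunflower* is a family of at least two matchings of equal size, with intersection $Z$, such that with probability at least $1-\varepsilon$ some member $M$ has $M\setminus Z\subseteq G_\chi$. We use the following result.

> **Matching sunflower lemma** [3, Lemma 2]. There is a constant $C$ such that, for $0<\varepsilon<1/2$, every family of at least $(C\ell\log^2(\ell/\varepsilon))^\ell$ matchings with $\ell$ edges each contains an $\varepsilon$-sunflower.

**Lemma 5.** *Every separating circuit has $2^{\Omega(n^{1/3}/\log^{2/3}n)}$ gates.*

*Proof:* Let $w$ be the largest even integer with $64Cw^3\log^2n\le n/8$, and put $\varepsilon=n^{-7w}$. For $1\le\ell\le w$, every family of at least $(n/8)^\ell$ matchings with $\ell$ edges then contains an $\varepsilon$-sunflower. Suppose that a separating circuit has at most $2^w$ gates.

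Let $\mathcal M$ be the set of matchings with at most $w$ edges, including the empty one. Then $|\mathcal M|\le n^{3w}$. For $f:\mathcal M\to\mathbb R$ put

$$f[G]=\max\{f(M):M\in\mathcal M,\ M\subseteq G\}.$$

*Approximating the gates.* To each function $g$ of the circuit we assign a function $f_g$ on $\mathcal M$ that is nondecreasing under inclusion. For the input $e$, take $f_g(M)=[e\in M]$, so that $f_g[G]=g(G)$.

For a gate $g=\Phi(g',g'')$, start with $f=\Phi(f_{g'},f_{g''})$ and repeat the following step. Suppose that an $\varepsilon$-sunflower in $\mathcal M$ has intersection $Z$, and that the minimum $\tau$ of $f$ on its members exceeds $f(Z)$. Then replace $f(M)$ by $\max(f(M),\tau)$ for all $M\supseteq Z$. A step raises some value and creates no new ones. So the process ends after at most $|\mathcal M|^2\le n^{6w}$ steps. Its result is $f_g$.

*Colorings.* Initially $f[G]\le\Phi(f_{g'}[G],f_{g''}[G])$ for all $G$. A step changes $f[G_\chi]$ only if $G_\chi$ contains $Z$ but no member of the sunflower. This has probability at most $\varepsilon$. By induction, outside an event of probability at most $2^wn^{-w}$,

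$$f_g[G_\chi]\le g(G_\chi)\quad\text{for all gates }g.\tag{3.8}$$

*Matchings.* Call $M\in\mathcal M$ *critical* for a gate $g$ if $f_g$ is smaller on all proper subsets of $M$. The critical matchings contain no $\varepsilon$-sunflower. Otherwise, since the process has ended, the member with the least value would have the proper subset $Z$ with at least the same value.

So at most $(n/8)^\ell$ matchings with $\ell$ edges are critical for $g$. A uniformly random perfect matching contains a given one with probability $(n-\ell)!/n!\le(2/n)^\ell$. It therefore contains a critical matching with more than $w/2$ edges with probability at most $\sum_{\ell>w/2}4^{-\ell}<2^{-w}$. Hence there is $M^*\in X$ for which this happens at no gate.

An inclusion-minimal maximizer in $f_g[M^*]$ is critical, so it has at most $w/2$ edges. For an input it has at most one edge. If $M',M''$ are such maximizers for $g',g''$, then $M'\cup M''\in\mathcal M$, and

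$$f_g[M^*]\ge f_g(M'\cup M'')\ge\Phi\bigl(f_{g'}[M^*],f_{g''}[M^*]\bigr).$$

By induction, $f_g[M^*]\ge g(M^*)$ for all $g$. For the output $F$ we obtain a matching $M_0$ with $\ell\le w/2$ edges and $f_F(M_0)\ge1$.

*Contradiction.* The event $\chi\in Y$ has probability at least $(n+1)^{-2}$. Given this event, all ends of $M_0$ have color 1 with probability at least $((m-\ell)/n)^{2\ell}\ge3^{-w}$. For large $n$ we have $3^{-w}(n+1)^{-2}>2^wn^{-w}$. So some $\chi\in Y$ satisfies both (3.8) and $M_0\subseteq G_\chi$. This gives $1\le f_F[G_\chi]\le F(G_\chi)=0$. ∎

## 4 Interpretation of the Lower Bounds

The decoys of Theorem 1 contain gas at a high and at a low pressure level. A throttle lets $B$ units fall from the high level to the low one. Each of the following $B$ boards returns one unit to the high level. The boards thus act as compressors, although they consist of pipes only, and the same pressure difference is spent $g^2$ times.

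Every decoy violates the pipe law somewhere. The position of the violation depends on the routing $M$ and on the pressure pattern $\chi$ together. The natural argument against all decoys at once is that no more gas can leave a passive board at the high level than enters it there. For the middle layer of a board, this argument evaluates

$$\sum_{uv\in E}q_{uv}\bigl(\chi(u)-\chi(v)\bigr)$$

once by arcs and once by nodes. A single term of this sum is a product of a function of $M$ and a function of $\chi$. By (D1), every linear expression in a separable model is a sum of two such functions. The model therefore cannot state the argument term by term, and Lemma 1 shows that branching and cutting offer no short substitute.

## 5 Integration of Flow-Pressure Products

Section 4 suggests which variables to add. For each node choose a function $\Psi_v$, and add the variable $\psi_v=\Psi_v(\pi_v)$ to its block. For each arc $a$ and each of its ends $v$, add $\varphi_{a,v}=q_a\psi_v$ to the block of $a$. Multiplying (2.1d) by $\psi_v$ gives the linear equation

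$$\sum_{a\in\delta^+(v)}\varphi_{a,v}-\sum_{a\in\delta^-(v)}\varphi_{a,v}=d_v\psi_v,\tag{5.1}$$

which we add to $\mathcal K$. We call the result a *product model*. This is a reformulation-linearization step in the sense of [16]. For $\psi_v=\pi_v$, the sum of the equations (5.1) is Tellegen's identity [17].

**Theorem 4.**

1. *Consider any network of $N$ switchable pipes with one entry $s$ and one exit $t$. Let $(\tilde q,\tilde\pi)$ solve (2.1a) and (2.1d) with all pipes open. If $\tilde\pi_s-\tilde\pi_t>\bar\pi_s-\underline\pi_t$, then the product model with $\psi_v=\pi_v$ has a refutation of width 3 and size $N+1$. This includes the instances of Theorem 1.*
2. *The instances of Theorem 2 have a product model with a refutation of width $O(\log N)$ and size $O(N)$.*

*Proof:* 1. For $a=(v,w)$ put $\tilde\tau_a=\tilde\pi_v-\tilde\pi_w$. The blocks of $a$, $v$ and $w$ imply $\varphi_{a,v}-\varphi_{a,w}=\alpha_a|q_a|^3$, whether $a$ is open or closed. The tangent at $\tilde q_a$ gives the cut

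$$\varphi_{a,v}-\varphi_{a,w}\ge3\tilde\tau_aq_a-2\tilde\tau_a\tilde q_a.$$

Add these $N$ cuts. By (5.1) and (2.1d), their sum is $d_s(\psi_s-\psi_t)\ge d_s(\tilde\pi_s-\tilde\pi_t)$. The blocks of $s$ and $t$ close the remaining leaf.

A solution $(\tilde q,\tilde\pi)$ always exists: minimize $\frac13\sum_a\alpha_a|q_a|^3$ subject to (2.1d) and take the multipliers. For the instances of Theorem 1 it meets the hypothesis, because (3.2) does not use any bounds.

2\. Take $\psi_v=[\pi_v>225]$. By (3.3), $\pi_v>225$ holds for $v\in V(H)$ exactly if $\pi_{v^\circ}>225$. Consider a link $(u,v)$ with flow $q$, first arc $a$ and last arc $a'$. By (3.4), the linear expression

$$\Theta_{uv}=\varphi_{a,u}-\varphi_{a',v}-Q(\psi_u-\psi_v),$$

which equals $(q-Q)(\psi_u-\psi_v)$, is nonnegative. It is positive if $\psi_u\ne\psi_v$. Both facts follow from $\mathcal K$ and the $O(\log N)$ blocks of the link and its two gauges.

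Add the cuts $\Theta_{uv}\ge0$ for all links, and $\varphi_{a,v}=0$ for the last arc $a$ of each gauge. Summing (5.1) over $V(H)$ now gives $\sum\Theta_{uv}=0$. So $\Theta$ vanishes on the link between the hubs. The bounds force $\psi_{h_1}=1$ and $\psi_{h_0}=0$, so the blocks of this link and its gauges close the remaining leaf. ∎

The restriction to separable models in Theorems 1 and 2 therefore cannot be dropped. Both short refutations consist of cuts at the root only. We have not tested the product model computationally.

## 6 Conclusions and Outlook

On separable models, branch-and-cut in the sense of Definition 1 can need $2^{N^{\Omega(1)}}$ leaves to reproduce the elementary monotonicity arguments of gas transport, even with width $N^{\Omega(1)}$. This holds with and without discrete decisions, and for every choice of branchings and cuts. In this worst-case sense, pruning conditions and network-specific inequalities add strength that a general solver lacks. On the instances of Theorems 1 and 2, products of flows with functions of pressures supply the same strength.

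Real transport networks are close to planar, and we do not know whether similar bounds hold for planar networks. It is also open which instances with freely operating compressors have short refutations in a product model, and how a solver should choose the functions $\Psi_v$ from a reference solution.
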